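# Confidence bounds and almost sure divergence for online gradient descent learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of unregularized least-square online gradient descent in a reproducing kernel Hilbert space, with a bounded kernel and bounded outputs. Under a source condition of order $\beta$, Ying and Pontil obtained the rate $T^{-2\beta/(2\beta+1)}\ln T$ in expectation and left its conversion into a probabilistic bound open. For their step sizes we determine, up to logarithmic factors, the worst-case error at every confidence $1-\delta\ge0.95$. Their rate holds up to powers of $\ln(T/\delta)$ if and only if $\beta\ge1/4$. For $\beta\le1/4$, the best almost sure rate guaranteed by deterministic, horizon-independent step sizes in the stable range is $t^{-4\beta/3}$, up to logarithmic factors. Finally, we compute a critical exponent for the Gaussian kernel with standard normal inputs on the line and step sizes proportional to $t^{-\theta}$, $0<\theta<1$. Above it the algorithm converges almost surely. Below it the error tends to zero in mean square but is almost surely unbounded, for every regression function that is not entire.

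**Keywords and Phrases:** Online learning, reproducing kernel Hilbert space, lower bounds, confidence bounds, almost sure convergence.

**AMS Subject Classification Numbers:** 68Q32, 62G08, 62L20, 60F15.

## 1 Introduction

Consider independent samples $(x_t,y_t)$ from a distribution $\rho$ on $X\times[-1,1]$, where $X\subseteq\mathbb R^d$ is closed. Write $\rho_X$ for the marginal, $\|\cdot\|_\rho$ for the norm of $\mathcal L^2_{\rho_X}$, and $f_\rho(x)=\mathbb E[y\mid x]$ for the regression function. The risk $\mathcal E(f)=\int(f(x)-y)^2d\rho$ exceeds its minimum by $\|f-f_\rho\|_\rho^2$.

Let $K$ be a continuous positive semi-definite kernel on $X$, with reproducing kernel Hilbert space $\mathcal H_K$, and put $K_x=K(x,\cdot)$. Online gradient descent starts from $f_1=0$ and sets
$$f_{t+1}=f_t+\eta_t\,(y_t-f_t(x_t))K_{x_t}.\tag{1.1}$$

Ying and Pontil [16] analyzed (1.1) on compact $X$. They showed that it converges in mean square for step sizes that are small multiples of $t^{-\theta}$, for any $\theta\in(0,1)$. They also showed that, under a source condition of order $\beta$, suitable step sizes give
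$$\mathbb E\|f_{T+1}-f_\rho\|_\rho^2=O\big(T^{-\frac{2\beta}{2\beta+1}}\ln T\big)\tag{1.2}$$
for every kernel. At the end of their Section 2.1 they left open whether such rates can be turned into probabilistic bounds like those for offline algorithms.

We determine how far this is possible for (1.2). There is an obstruction, even for bounded outputs without noise. To fit a rough target, $f_t$ may have to take very large values on a set of small probability. These values contribute little to the risk. But when a sample falls in that set, (1.1) adds a large multiple of $K_{x_t}$, which spoils the predictions at typical inputs. We measure this effect first in the worst case, and then for the Gaussian kernel with Gaussian inputs.

Section 2 states the theorems and relates them to earlier work. Section 3 develops moment estimates. Section 4 treats confidence bounds, Section 5 almost sure rates, and Section 6 the Gaussian example. One lemma on Hermite expansions is proved in the Appendix.

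## 2 Main results

Throughout, the step sizes are deterministic and
$$K(x,x)\le1,\qquad |y|\le1,\qquad 0<\eta_t\le1/2.\tag{2.1}$$
Let $L_Kf=\int f(x)K_x\,d\rho_X(x)$. For $\beta>0$, let $\mathcal P_\beta(K)$ be the set of distributions for which $f_\rho=L_K^\beta u$ with $\|u\|_\rho\le1$. We call $\rho$ *noise-free* if $y=f_\rho(x)$ almost surely.

The two types of step sizes in [16] are, with $\theta\in(0,1)$ and $\eta_0\in(0,1/2]$,
$$\text{(D)}\quad\eta_t=\eta_0t^{-\theta}\ \ (t\ge1),\qquad\qquad\text{(C)}\quad\eta_t=\eta_0T^{-\theta}\ \ (1\le t\le T).$$
There, (1.2) is proved with $\theta=2\beta/(2\beta+1)$, for type (D) when $\beta\le1/2$ and for type (C) when $\beta>0$.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\beta,\theta,\eta_0$ and may change at each occurrence.

### 2.1 Main theorems

Let $Q_\beta(T,\delta)$ be the infimum of those $\varepsilon$ for which
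$$\mathbb P\{\|f_{T+1}-f_\rho\|_\rho^2>\varepsilon\}\le\delta\quad\text{for all }X,\ K\text{ and }\rho\in\mathcal P_\beta(K).$$
This is the best capacity independent bound at confidence $1-\delta$.

**Theorem 1.** *Let $\theta=2\beta/(2\beta+1)$. Let the step sizes be of type (D) with $0<\beta\le1/2$, or of type (C) with $\beta>0$. Put*
$$R(T,\delta)=T^{-\theta}+\min\Big\{\frac{T^{-2\theta}}{\delta},\ T^{1-4\theta}\Big\}.$$
*Then, for $T\ge C$ and $0<\delta\le1/20$,*
$$c\,R(T,\delta)\le Q_\beta(T,\delta)\le C\,R(T,\delta)\ln^C(T/\delta).\tag{2.2}$$
*The lower bound already holds for noise-free distributions on at most three points, with the linear kernel on the unit ball of $\mathbb R^3$.*

Up to logarithms, the expected rate therefore always persists down to $\delta=T^{-\theta}$. If $\theta<1/3$, the bound then grows like $1/\delta$ until it reaches $T^{1-4\theta}$. If $\theta\ge1/3$, that is, $\beta\ge1/4$, the second term of $R$ is dominated by the first. Taking $\delta=1/T$ in the lower bound completes the answer to the question in [16].

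**Corollary 1.** *In the setting of Theorem 1, a bound $Q_\beta(T,\delta)\le CT^{-2\beta/(2\beta+1)}\ln^C(T/\delta)$ holds if and only if $\beta\ge1/4$.*

The examples behind Theorem 1 depend on $T$ and $\delta$. The next two theorems use a single distribution and a prescribed kernel.

Call a kernel on $[0,1]$ *regular* if $x\mapsto K_x\in\mathcal H_K$ has a derivative $K_0'$ at $0$, and the family consisting of $K_0'$ and the $K_x$, $0\le x<1$, is linearly independent. Gaussian kernels are regular. So are the spline kernels of [16, Section 2.2] of order $s>3/2$, after normalization. In both cases $K$ is twice continuously differentiable, and $\mathcal H_K$ interpolates any finite set of values on $[0,1)$ together with a derivative at $0$.

**Theorem 2.** *Let $0<\beta<1/2$, let the step sizes be of type (D) with any $\theta\in(0,1)$, and put*
$$\nu=\min\{\theta,\ \ 2\beta(1-\theta),\ \ 2\beta(1-\theta)+3\theta-1\}.$$

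*(1) For every $K$ and every $\rho\in\mathcal P_\beta(K)$, almost surely $\|f_t-f_\rho\|_\rho^2=O(t^{-\nu}\ln^Ct)$.*

*(2) If $K$ is regular and $0<\varepsilon_t=o(t^{-\nu})$, there is $\rho\in\mathcal P_\beta(K)$ with*
$$\limsup_{t\to\infty}\ \|f_t-f_\rho\|_\rho^2/\varepsilon_t=\infty\quad\text{almost surely.}\tag{2.3}$$
*If $\nu<\theta$, this $\rho$ can be taken noise-free.*

For $\theta=2\beta/(2\beta+1)$ one finds $\nu=\min\{2\beta,6\beta-1\}/(2\beta+1)$, which can be negative.

**Corollary 2.** *Let $0<\beta<1/6$ and let $K$ be regular. With the step sizes of [16, Theorem 3], there is a noise-free $\rho\in\mathcal P_\beta(K)$ for which (1.2) holds and $\limsup_t\|f_t-f_\rho\|_\rho=\infty$ almost surely.*

Other step sizes remove the divergence. For $\beta<1/4$, however, no sequence independent of $T$ recovers the rate (1.2) almost surely.

**Theorem 3.** *Let $0<\beta\le1/4$ and let $K$ be regular. For every sequence $\eta_t\in(0,1/2]$ and every $0<\varepsilon_t=o(t^{-4\beta/3})$, some $\rho\in\mathcal P_\beta(K)$ satisfies (2.3). Conversely, $\eta_t=\eta_0t^{-1/3}$ gives $\|f_t-f_\rho\|_\rho^2=O(t^{-4\beta/3}\ln^Ct)$ almost surely, for every kernel and every $\rho\in\mathcal P_\beta(K)$.*

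Our last result shows that divergence needs no specially designed distribution. Given $\sigma>0$, define $\tau>0$ and $s_0\in(0,\tau)$ by
$$\sinh\tau=\sigma/2,\qquad\tanh s_0=2\tanh\tau-\tanh2\tau,$$
and put
$$\theta_\sigma=\min_{0\le s\le s_0}\frac{s+\tau\,(\tanh s_0-\tanh s)/\tanh\tau}{2\tau+s}.\tag{2.4}$$
Then $0<\theta_\sigma<1/3$. Its value is about $0.135$ for $\sigma=1$ and about $0.225$ for $\sigma=2$.

**Theorem 4.** *Let $X=\mathbb R$, $\rho_X=N(0,1)$, $K(x,x')=e^{-(x-x')^2/(2\sigma^2)}$ and $|y|\le1$. Let the step sizes be of type (D).*

*(1) For every $\theta\in(0,1)$, $\mathbb E\|f_t-f_\rho\|_\rho^2\to0$.*

*(2) If $\theta>\theta_\sigma$, then $\|f_t-f_\rho\|_\rho\to0$ almost surely.*

*(3) If $\theta<\theta_\sigma$ and $f_\rho$ does not agree almost everywhere with an entire function, then $\limsup_t\|f_t-f_\rho\|_\rho=\infty$ almost surely.*

Part (3) applies to $y=\operatorname{sign}x$ and to $y=\tanh x$, however small $\eta_0$ is.

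We have not optimized the powers of the logarithms, and we do not settle the case $\theta=\theta_\sigma$. The lower bounds concern the last iterate of (1.1) with the stated step sizes. They do not cover averaged or clipped variants, or step sizes that depend on the data.

### 2.2 Comparisons and discussion

Much of the work after [16] sharpens the analysis in expectation. Dieuleveut and Bach [3] treat averaged iterates, and Guo and Shi [4] treat the last iterate under capacity assumptions. Schliserman and Koren [13] give nearly optimal last-iterate bounds for smooth convex losses that have a minimizer.

The closest probabilistic upper bounds are the following.

- Tarrès and Yao [14] obtain the rate $T^{-2\beta/(2\beta+1)}$ with high probability for $1/2<\beta\le1$, using a regularization parameter that varies with time. Yang and Shi [15] also use explicit regularization and a target in the hypothesis space.
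- Without regularization, Lei, Shi and Guo [6] obtain $T^{-1/3}\ln^2(T/\delta)$ for smooth losses with a minimizer in $\mathcal H_K$.
- Ying and Zhou [17] allow targets outside the hypothesis space. For a pairwise version of (1.1), they prove almost sure convergence when $\theta>1/2$. For $\beta\le1/2$ they obtain the high-probability rate $T^{-\beta/(\beta+1)}$, up to logarithms.

For $\beta<1/2$, Theorem 2 gives (1.1) the larger exponent $\min\{4\beta/3,\,2\beta/(2\beta+1)\}$, and Theorem 3 shows that $4\beta/3$ cannot be increased. Offline spectral algorithms achieve the exponent $2\beta/(2\beta+1)$ with high probability for small $\beta$ as well [7]. Thus the agreement between online and offline rates found in [16] fails at high confidence when $\beta<1/4$.

Among lower bounds, the closest are those of Ou, Paudice and Wang [8]. For convex problems, they show that almost sure last-iterate rates can be polynomially slower than expected rates. Their proof sets slow progress against rare shocks on widely separated scales, and Section 5 has the same outline. Sadiev et al. [12] show that polynomial dependence on $1/\delta$ can be necessary. In both works the shocks come from gradient noise that is restricted only through its variance. Here the data are bounded, and the algorithm creates the shocks itself. The heavy tails studied in [5] have another source, namely steps that expand distances. Under (2.1), every step of (1.1) is nonexpansive in $\mathcal H_K$.

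As to methods, the decomposition (3.1) and the induction in Lemma 2(b) come from [16]. Lemma 1(b) is the classical inequality for online least squares [2], and Pinelis' martingale inequalities were used for online learning in [14, 17]. Our additional step is to bound the moments of $f_t(x)$ at each point before estimating $\|f_t\|_\rho$. Section 6 uses the standard Hermite expansion of the Gaussian kernel [11, Section 4.3] and the Bargmann transform [1].

## 3 Error decomposition and moment estimates

### 3.1 Error decomposition

The operator $L_K$ is self-adjoint with spectrum in $[0,1]$, both on $\mathcal L^2_{\rho_X}$ and on $\mathcal H_K$. For $f\in\mathcal H_K$ we have $\|f\|_\rho^2=\langle L_Kf,f\rangle_K$ and $\sup_x|f(x)|\le\|f\|_K$. Put
$$S_t=\sum_{j\le t}\eta_j,\qquad V_t=\sum_{j\le t}\frac{\eta_j^2}{1+S_t-S_j},\qquad\omega_j^t=\prod_{i=j}^t(I-\eta_iL_K).$$
Let $\mathbb E_j$ denote expectation given the first $j-1$ samples, and let $e_j=y_j-f_j(x_j)$.

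We split $f_t$ into its mean $g_t=\mathbb Ef_t\in\mathcal H_K$ and its fluctuation $N_t=f_t-g_t$. Since $\mathbb E_j[e_jK_{x_j}]=L_K(f_\rho-f_j)$, induction gives
$$g_{t+1}=(I-\omega_1^t)f_\rho,\qquad N_{t+1}=\sum_{j\le t}\eta_j\,\omega_{j+1}^t\big(e_jK_{x_j}-\mathbb E_j[e_jK_{x_j}]\big).\tag{3.1}$$
Here $I-\omega_1^t$ is a polynomial in $L_K$ without constant term, so it maps $\mathcal L^2_{\rho_X}$ into $\mathcal H_K$.

**Lemma 1.** *(a) For $x\in X$,*
$$\|\omega_{j+1}^tK_x\|_\rho^2\le\frac1{1+S_t-S_j},\qquad\sum_{j\le t}\eta_j\|\omega_{j+1}^tK_x\|_\rho^2\le1.$$

*(b) For $f\in\mathcal H_K$, $\ \|f_{t+1}-f\|_K^2\le\|f\|_K^2+\sum_{j\le t}\eta_j(y_j-f(x_j))^2$. In particular, $\|f_{t+1}\|_K^2\le S_t$.*

*(c) If $\rho\in\mathcal P_\beta(K)$, then $\|g_{t+1}-f_\rho\|_\rho\le C(1+S_t)^{-\beta}$ and $\|g_{t+1}\|_K\le(1+S_t)^{\max\{1/2-\beta,\,0\}}$.*

*(d) For $f\in\mathcal H_K$ and $0<\beta\le1/2$, $\ \|L_K^{-\beta}f\|_\rho\le\|f\|_\rho^{1-2\beta}\|f\|_K^{2\beta}$.*

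*(e) For $0\le a\le1$,*
$$\sum_{j\le t}\frac{\eta_j(1+S_j)^{-a}}{1+S_t-S_j}\le3(1+S_t)^{-a}\ln(1+S_t).$$

*Proof.* For $\lambda\in[0,1]$ write $\omega_j^t(\lambda)=\prod_{i=j}^t(1-\eta_i\lambda)$. Part (a) follows by spectral calculus from $\lambda e^{-2\lambda S}\le1/(1+S)$ and the identity $\sum_j\eta_j\lambda\,\omega_{j+1}^t(\lambda)=1-\omega_1^t(\lambda)$.

For (b), expand the square and use $\eta_tK(x_t,x_t)\le1$:
$$\|f_{t+1}-f\|_K^2-\|f_t-f\|_K^2\le\eta_t\big(2e_t(f_t-f)(x_t)+e_t^2\big)\le\eta_t(y_t-f(x_t))^2.$$

The two norms in (c) are at most $\sup_{0<\lambda\le1}\lambda^\beta e^{-\lambda S_t}$ and $\sup_{0<\lambda\le1}\lambda^{\beta-1/2}\min\{1,\lambda S_t\}$, respectively. Part (d) is Hölder's inequality in an eigenbasis of $L_K$, together with $\|L_K^{-1/2}f\|_\rho\le\|f\|_K$.

For (e), the $j$-th term is at most
$$(1+S_t)^{-a}\Big(\frac{\eta_j}{1+S_j}+\frac{2\eta_j}{1+S_t-S_{j-1}}\Big),$$
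and comparison with $\int_0^{S_t}ds/(1+s)$ finishes the proof. $\square$

For types (C) and (D), let $a=\min\{1,\theta/(1-\theta)\}$. The definitions and Lemma 1(e) give
$$\eta_t\le C(1+S_t)^{-a},\qquad V_t\le C(1+S_t)^{-a}\ln(1+S_t).\tag{3.2}$$
For type (C), Lemma 1(e) with exponent $0$ also gives $V_T\le3\eta_T\ln(1+S_T)$.

### 3.2 Estimates for second moments

**Lemma 2.** *(a) For any step sizes and $t\ge2$,*
$$\sup_x\mathbb EN_t(x)^2\le2\max_{j<t}\eta_j(1+\|g_j\|_K)^2.$$

*(b) For any step sizes,*
$$\mathbb E\|N_{t+1}\|_\rho^2\le\sum_{j\le t}\frac{\eta_j^2\,\mathbb E\,\mathcal E(f_j)}{1+S_t-S_j}.\tag{3.3}$$
*For types (C) and (D), the right side is at most $CV_t$.*

*Proof.* Fix $x$ and $t$, and let $k_j=\omega_{j+1}^tK_x$. By self-adjointness,
$$N_{t+1}(x)=\sum_{j\le t}\eta_j\big(e_jk_j(x_j)-\mathbb E_j[e_jk_j(x_j)]\big).\tag{3.4}$$
Let $D_j=\sup_x\mathbb EN_j(x)^2$, which is finite by Lemma 1(b). For fixed $(x',y)$ we have $\mathbb E(y-f_j(x'))^2\le(1+\|g_j\|_K)^2+D_j$. Orthogonality of the terms of (3.4) and Lemma 1(a) give
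$$D_{t+1}\le\max_{j\le t}\eta_j\big((1+\|g_j\|_K)^2+D_j\big).$$
Since $\eta_j\le1/2$, part (a) follows by induction.

Orthogonality in (3.1) and Lemma 1(a) give (3.3). Also
$$\mathbb E\,\mathcal E(f_j)=\mathcal E(g_j)+\mathbb E\|N_j\|_\rho^2\le1+\mathbb E\|N_j\|_\rho^2.$$
If $V_t\le1/2$, then $\mathbb E\|N_{t+1}\|_\rho^2\le\frac12(1+\max_{j\le t}\mathbb E\|N_j\|_\rho^2)$. Otherwise $S_t\le C$ by (3.2), and $\mathbb E\|N_{t+1}\|_\rho^2\le C$ by Lemma 1(b). By induction, $\mathbb E\,\mathcal E(f_j)\le C$ for all $j$. $\square$

### 3.3 Estimates for higher moments

Write $[\xi]_p=(\mathbb E|\xi|^p)^{1/p}$. Pinelis [9, Theorem 4.1] proved that martingale differences $d_j$ in a separable Hilbert space satisfy, for $p\ge2$ and an absolute constant $C$,
$$\Big[\big\|\textstyle\sum_jd_j\big\|\Big]_p\le C\sqrt p\,\Big[\big(\textstyle\sum_j\mathbb E_j\|d_j\|^2\big)^{1/2}\Big]_p+Cp\,\big[\max_j\|d_j\|\big]_p.$$
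Consequently, any adapted sequence $\xi_j$ satisfies
$$\Big[\big\|\textstyle\sum_j(\xi_j-\mathbb E_j\xi_j)\big\|\Big]_p^2\le Cp^2\Big(\sum_j\big[\mathbb E_j\|\xi_j\|^2\big]_{p/2}+\big(\textstyle\sum_j\mathbb E\|\xi_j\|^p\big)^{2/p}\Big).\tag{3.5}$$

**Proposition 1.** *Let the step sizes be of type (C) or (D). Suppose that $\|g_{t+1}\|_K\le(1+S_t)^\alpha$ for $t\le T$, where $0\le\alpha\le1/2$. For $T\ge2$ and $\delta\le1/2$, with probability at least $1-\delta$,*
$$\|N_{T+1}\|_\rho^2\le C\big(V_T+\eta_T^2(1+S_T)^{2\alpha}\big)\ln^C(T/\delta).$$

*Proof.* Let $p=2\ln(T/\delta)$. We first estimate $M_t=\sup_x[1+|f_t(x)|]_p$.

In (3.4) take $\xi_j=\eta_je_jk_j(x_j)$. Since $|k_j|\le1$ and $f_j$ is independent of the $j$-th sample, Minkowski's integral inequality and Fubini's theorem give
$$[\mathbb E_j\xi_j^2]_{p/2}\le\eta_j^2M_j^2\|k_j\|_\rho^2,\qquad\mathbb E|\xi_j|^p\le\eta_j^pM_j^p\|k_j\|_\rho^2.$$
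Now use (3.5), the bound $\sum_j\eta_j\|k_j\|_\rho^2\le1$, and $\eta_j^{1-1/p}\le\sqrt{\eta_j}$. We obtain
$$M_{t+1}\le2(1+S_t)^\alpha+C_1p\max_{j\le t}\sqrt{\eta_j}\,M_j.$$
If $C_1p\sqrt{\eta_j}>1/2$, then $S_j\le Cp^C$ by (3.2), and so $M_j\le Cp^C$ by Lemma 1(b). The last term above is therefore at most $Cp^C+\frac12\max_{j\le t}M_j$. Hence
$$M_{t+1}\le Cp^C(1+S_t)^\alpha.\tag{3.6}$$

Next let $U_t=\max_{j\le t}[1+\|f_j\|_\rho]_p$ and $H_j=\eta_j^2(1+S_j)^{2\alpha}$. Apply (3.5) in $\mathcal L^2_{\rho_X}$ to $\xi_j=\eta_je_j\omega_{j+1}^tK_{x_j}$. We have $\mathbb E_je_j^2\le(1+\|f_j\|_\rho)^2$, $[e_j]_p\le M_j$ and $T^{2/p}\le e$. Thus, for $t\le T$, Lemma 1(a) and (3.6) give
$$\big[\|N_{t+1}\|_\rho\big]_p^2\le C_2p^2V_tU_t^2+Cp^C\max_{j\le t}\frac{H_j}{1+S_t-S_j}.\tag{3.7}$$

For $j\le T$ we claim that
$$H_j\le C(1+H_T),\qquad\frac{H_j}{1+S_T-S_j}\le C(V_T+H_T).\tag{3.8}$$
For type (C), simply $H_j\le H_T$. For type (D), $H_j$ is comparable to a power of $j$. This gives the first bound, and also the second when $j>T/2$. When $j\le T/2$, use the first bound and $(1+S_T-S_j)^{-1}\le CV_T\le C$.

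If $C_2p^2V_t\le1/4$, then (3.7) and $\|g_{t+1}\|_\rho\le1$ give
$$[1+\|f_{t+1}\|_\rho]_p\le U_t/2+Cp^C(1+H_T)^{1/2}.$$
Otherwise $S_t\le Cp^C$ by (3.2), and Lemma 1(b) bounds the left side by $Cp^C$. Hence $U_T^2\le Cp^C(1+H_T)$.

Returning to (3.7) with $t=T$ and using (3.8), we find
$$\big[\|N_{T+1}\|_\rho\big]_p^2\le Cp^C(V_T+H_T).$$
A random variable exceeds $e$ times its $L^p$ norm with probability at most $e^{-p}\le\delta$. $\square$

## 4 Confidence bounds

In this section $\theta=2\beta/(2\beta+1)$, so that $\eta_T\asymp S_T^{-2\beta}\asymp T^{-\theta}$.

### 4.1 Proof of the upper bound in Theorem 1

In both cases of the theorem, $V_T\le CT^{-\theta}\ln T$. Apply Lemma 1(c) and Proposition 1 with $\alpha=\max\{1/2-\beta,0\}$. With probability at least $1-\delta$,
$$\|f_{T+1}-f_\rho\|_\rho^2\le C(T^{-\theta}+T^{1-4\theta})\ln^C(T/\delta).\tag{4.1}$$
This suffices for $\beta\ge1/4$.

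Let $\beta<1/4$. The algorithm is linear in the outputs, so $f_t=f_t'+2f_t''$, where $f_t'$ is trained on the outputs $f_\rho(x_j)$ and $f_t''$ on $(y_j-f_\rho(x_j))/2$.

The second problem has regression function zero. Proposition 1 with $\alpha=0$ gives $\|f''_{T+1}\|_\rho^2\le CT^{-\theta}\ln^C(T/\delta)$ with probability at least $1-\delta/2$.

The first problem is noise-free and has mean $g_t$. Since (3.2) holds with $a=2\beta$, Lemmas 1(c) and 2(b) bound its expected risk at step $j$ by $C(1+S_j)^{-2\beta}\ln T$. Insert this in (3.3) and apply Lemma 1(e) with exponent $4\beta<1$:
$$\mathbb E\|f'_{T+1}-g_{T+1}\|_\rho^2\le C(1+S_T)^{-4\beta}\ln^2T\le CT^{-2\theta}\ln^2T.$$
Markov's inequality now yields (4.1) with $T^{-2\theta}/\delta$ in place of $T^{1-4\theta}$. The smaller of the two bounds is the upper bound in (2.2). $\square$

### 4.2 Proof of the lower bound in Theorem 1

Take the linear kernel on the unit ball of $\mathbb R^3$, and let $T$ be large.

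First let $\rho$ be concentrated at $x=(h,0,0)$, $y=h^{2\beta}$, where $h^2=1/(2S_T)$. Then $\rho\in\mathcal P_\beta(K)$, and the squared error equals
$$h^{4\beta}\prod_{t\le T}(1-\eta_th^2)^2\ge h^{4\beta}/4\ge cT^{-\theta}.$$
It remains to obtain the second term of $R(T,\delta)$ when $\beta<1/4$.

Let $n=\lfloor1/(4\eta_T)\rfloor$ and $S=S_{T-n}\asymp T^{1-\theta}$. The last $n$ step sizes lie in $[\eta_T,2\eta_T]$, so their sum is at most $1/2$. Set
$$q=\max\Big\{\frac{20\delta}n,\frac1{2S}\Big\},\qquad h^2=\frac4S,\qquad\epsilon^2=\frac1{2qS},\qquad A=\frac{h^{2\beta-1}}2.$$
For large $T$ we have $q\le1/n\le1/8$ and $h,\epsilon\le1$. Give the points
$$\mathbf a=(1,0,0),\qquad\mathbf b=(0,h,0),\qquad\mathbf c=\tfrac12(1,\epsilon,\epsilon)$$
the probabilities $\frac12-q$, $\frac12$ and $q$. Let $y=\langle f^*,x\rangle$ with $f^*=(0,A,-A)$. The three outputs are $0$, $Ah\le1$ and $0$. By Lemma 1(d), $\rho\in\mathcal P_\beta(K)$.

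Write $f^*-f_t=(u_t,v_t,w_t)$, and let
$$R_t=f_t(\mathbf c)=-\tfrac12\big(u_t+\epsilon(v_t+w_t)\big).$$
The three possible updates act as follows.

- The sample $\mathbf a$ multiplies $u_t$ by $1-\eta_t$.
- The sample $\mathbf b$ multiplies $v_t$ by $1-\eta_th^2$.
- The sample $\mathbf c$ adds $\eta_tR_t\mathbf c$ to $(u_t,v_t,w_t)$, and so multiplies $R_t$ by $1-\eta_t|\mathbf c|^2$.

By induction, $u_t,v_t,R_t\ge0$ and $w_t\ge-A$. It follows that $R_t\le\epsilon A/2$, and that $R_t$ can decrease only when $\mathbf c$ is drawn.

Taking expectations in the updates gives
$$\mathbb Eu_{t+1}\le(1-\eta_t/4)\,\mathbb Eu_t+\eta_tq\epsilon A/4,$$
so $\mathbb Eu_t\le q\epsilon A\le\epsilon A/8$. Before time $t_0=T-n+1$, the samples at $\mathbf c$ add at most $qS\epsilon^2A/4=A/8$ to each of $\mathbb Ev_t$ and $\mathbb Ew_t$. Hence
$$\mathbb Ev_{t_0}\le Ae^{-2}+A/8,\qquad\mathbb Ew_{t_0}\le-A+A/8,\qquad\mathbb ER_{t_0}\ge\frac{\epsilon A}2\Big(\frac58-e^{-2}\Big)\ge\frac{\epsilon A}5.$$
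Since $R_{t_0}\le\epsilon A/2$, we get $R_{t_0}\ge\epsilon A/10$ with probability at least $1/5$.

Independently of this event, $\mathbf c$ occurs among the last $n$ samples with probability at least $nq/2$. When both events happen, the first such occurrence raises $u_t$ to at least $\eta_T\epsilon A/20$, and the remaining steps at most halve it. So, with probability at least $nq/10\ge2\delta$,
$$\|f_{T+1}-f_\rho\|_\rho^2\ge\frac{u_{T+1}^2}4\ge c\,\frac{\eta_T^2S^{-2\beta}}q\ge c\min\Big\{\frac{T^{-2\theta}}\delta,\,T^{1-4\theta}\Big\}.\qquad\square$$

## 5 Almost sure rates

### 5.1 Construction of the distribution

We now place infinitely many configurations like the preceding one in a single distribution. Two nearby inputs with different outputs force a steep slope. The slope produces a large value at a third input, which is rarely sampled.

**Proposition 2.** *Let $K$ be regular, $0<\beta<1/2$, $\eta_t\to0$, $S_t\to\infty$ and $\varepsilon_t>0$. Suppose that one of the following holds as $T\to\infty$ along some subsequence.*

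*(i) $\varepsilon_{T+1}S_T^{2\beta}\to0$.*

*(ii) There are sets $J_T\subseteq\{t\le T:S_{t-1}\ge S_T/4\}$ with*
$$\frac{|J_T|}{S_T}\to\infty,\qquad\min_{t\in J_T}\frac{\eta_t^2S_T^{1-2\beta}}{\varepsilon_t+\varepsilon_{t+1}}\to\infty.$$

*Then some noise-free $\rho\in\mathcal P_\beta(K)$ satisfies (2.3).*

*Proof.* Fix $\Lambda$ with $\|K_x-K_0\|_K\le\Lambda x$ on $[0,1]$. Start with $\mu_0=\delta_0$ and $h_0=T_0=1$. We construct probability measures $\mu_n$, functions $\psi_n\in\mathcal H_K$ and increasing integers $T_n$. Put $F_n=\sum_{i\le n}\psi_i$, and let $\rho_n$ be the law of $(x,F_n(x))$ for $x\sim\mu_n$. We require three properties.

(A1) $\mu_n=\mu_{n-1}+m_n(\delta_{h_n}-\delta_0)+q_n(\delta_{b_n}-\delta_0)$, where $0<h_n<b_n<h_{n-1}$ and $0\le q_n\le m_n:=2^{-n-2}/T_{n-1}$.

(A2) $\psi_n$ vanishes at $b_n$ and on the support of $\mu_{n-1}$. Moreover, $\Lambda h_n\le1$ and $\|\psi_n\|_K=2^{-n}(\Lambda h_n)^{2\beta-1}$.

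(A3) For samples from $\rho_n$, with probability at least $1-2e^{-n}$, some $t\le T_n+1$ satisfies
$$m_n\sum_{x\in\{0,h_n\}}(f_t(x)-F_n(x))^2\ge n\varepsilon_t.\tag{5.1}$$

By (A1), $\mu_n\{0\}\ge1/2$. By (A2), the bound
$$|\psi_n|\le\Lambda h_n\|\psi_n\|_K\le2^{-n}\tag{5.2}$$
holds on $[0,h_n]$, and hence on the support of every $\mu_i$. In particular, all outputs lie in $[-1,1]$.

*Passage to the limit.* Suppose the construction is complete. Let $\rho_X=\lim\mu_n$ and $y=\sum_n\psi_n(x)$. Lemma 1(d) and (5.2) give
$$\|L_K^{-\beta}\psi_n\|_\rho\le(\Lambda h_n)^{1-2\beta}\|\psi_n\|_K=2^{-n},$$
so $\rho\in\mathcal P_\beta(K)$.

We have $f_\rho=F_n$ on the support of $\mu_n$. Thus the total variation distance between $\rho$ and $\rho_n$ is at most $\sum_{i>n}2m_i\le2^{-n}/T_n$. Also, the left side of (5.1) is at most $\|f_t-f_\rho\|_\rho^2$. The event in (A3) depends on $T_n$ samples, so under $\rho$,
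$$\mathbb P\Big\{\sup_t\|f_t-f_\rho\|_\rho^2/\varepsilon_t\ge n\Big\}\ge1-2e^{-n}-2^{-n}.$$
Letting $n\to\infty$ proves (2.3).

*The inductive step.* Let $Z$ be the support of $\mu_{n-1}$. Let $\mathcal V_0$ be the span of $K_0'$ and the $K_x$, $x\in Z$. By regularity, $\mathcal V_0$ contains a unit vector $v$ that vanishes on $Z$, and $v'(0)=\langle v,K_0'\rangle_K\ne0$. We may therefore fix $b=b_n\in(0,h_{n-1})$ with $v(b)\ne0$ and $K(b,0)\ne0$.

By regularity again, there is a unit vector $w\in\mathcal H_K$ that vanishes on $Z\cup\{b\}$ and has $w'(0)\ne0$. With a constant $\gamma>0$ chosen below, put
$$h=h_n=\gamma S_T^{-1/2},\qquad A=2^{-n}(\Lambda h)^{2\beta-1},\qquad\psi_n=Aw.$$
We take $T_n=T$ far out in the given subsequence. In the rest of this proof, constants may depend on everything except $T$. Note that $h\to0$ and $A\asymp S_T^{1/2-\beta}\to\infty$. It remains to choose $\gamma$ and $q_n$ so that (A3) holds.

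*Case (i).* Take $q_n=0$ and $\gamma=|w'(0)|/(4\Lambda^2)$. Lemma 1(b) and (5.2) give, for large $T$,
$$\|f_{T+1}-F_{n-1}\|_K^2\le\|F_{n-1}\|_K^2+S_T(A\Lambda h)^2\le(2\gamma\Lambda A)^2.$$
Hence $\Delta=f_{T+1}-F_n$ satisfies
$$|\Delta(h)-\Delta(0)|\ge A|w(h)|-2\gamma\Lambda^2Ah\ge Ah|w'(0)|/4\ge cS_T^{-\beta}.$$
By (i), inequality (5.1) holds at $t=T+1$ with probability one.

*Case (ii).* Take $q=q_n=n/|J_T|$, so that $qS_T\to0$. Let $L_K$ be the operator on $\mathcal H_K$ associated with $\mu_n$, and let $L_0f=L_Kf-qf(b)K_b$. The range of $L_0$ is
$$\mathcal V_h=\operatorname{span}\{K_x:x\in Z\cup\{h\}\}.$$
Denote the orthogonal projections onto $\mathcal V_h$ and $\mathcal V_0$ by $P_h$ and $P_0$.

The vectors $K_x$, $x\in Z$, and $(K_h-K_0)/h$ form a basis of $\mathcal V_h$ that converges to a basis of $\mathcal V_0$. Thus $\|P_h-P_0\|\to0$. For the same reason, for small $h$ and $f\in\mathcal V_h$,
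$$\|f\|_K^2\le C\Big(\sum_{x\in Z}f(x)^2+\frac{(f(h)-f(0))^2}{h^2}\Big)\le\frac{\langle L_0f,f\rangle_K}{c_0h^2},$$
where $c_0>0$ depends on neither $\gamma$ nor $T$.

For $t\in J_T$, the product $\prod_{j<t}(I-\eta_jL_0)$ is therefore within $e^{-c_0\gamma^2/4}$ of $I-P_h$ in operator norm. By telescoping, it is within $qS_T$ of $\omega_1^{t-1}$. Now (3.1) gives
$$\|g_t-AP_0w\|_K\le A\big(e^{-c_0\gamma^2/4}+o(1)\big)\qquad(t\in J_T).$$
We have $P_0w=\langle w,v\rangle_Kv$ and $0\ne w'(0)=\langle w,v\rangle_Kv'(0)$. Hence $d_0:=|(P_0w)(b)|>0$. Choose $\gamma$ with $e^{-c_0\gamma^2/4}\le d_0/4$. For large $T$,
$$|g_t(b)|\ge d_0A/2\qquad(t\in J_T).\tag{5.3}$$

To control the fluctuation, use $(1-\omega_1^{j-1}(\lambda))^2\le\lambda S_j$ and $\|w\|_{\rho_n}\le\Lambda h$. These give
$$\|g_j\|_K\le\|F_{n-1}\|_K+\gamma\Lambda A\sqrt{S_j/S_T}.$$
Since $\eta_j\to0$ and $S_T\to\infty$, Lemma 2(a) yields
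$$\max_{t\le T}\mathbb EN_t(b)^2\le C+CA^2\max_{j\le T}\eta_jS_j/S_T=o(A^2).$$

The probability that $x_t\ne b$ for all $t\in J_T$ is at most $e^{-n}$. As $x_t$ is independent of $N_t$, the probability that some $t\in J_T$ has both $x_t=b$ and $|N_t(b)|>d_0A/4$ is at most $q|J_T|\cdot o(1)=o(1)$. Outside these two events, (5.3) gives a time $t\in J_T$ with
$$|f_{t+1}(0)-f_t(0)|\ge\eta_t(d_0A/4-1)|K(b,0)|\ge c\,\eta_tS_T^{1/2-\beta}.$$
By (ii), inequality (5.1) then holds at $t$ or at $t+1$, once $T$ is large. This proves (A3). $\square$

### 5.2 Proofs of the rates

*Proof of Theorem 2.* Apply Lemma 1(c), Proposition 1 with $\delta=T^{-2}$, and the Borel–Cantelli lemma. Almost surely, for large $T$,
$$\|f_{T+1}-f_\rho\|_\rho^2\le C\big(S_T^{-2\beta}+T^{-\min\{\theta,1-\theta\}}+\eta_T^2S_T^{1-2\beta}\big)\ln^CT.$$
Here $\eta_T^2S_T^{1-2\beta}\asymp T^{-(2\beta(1-\theta)+3\theta-1)}$ and $1-\theta>2\beta(1-\theta)$. Part (1) follows.

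For part (2), if $\nu=2\beta(1-\theta)$, apply Proposition 2(i). If $\nu=2\beta(1-\theta)+3\theta-1$, apply Proposition 2(ii) with $J_T=\{t:T/2<t\le T\}$.

If $\nu=\theta$, let $x=0$ and let $y$ be a uniform random sign, so that $f_\rho=0$. With $\kappa_0=K(0,0)>0$,
$$f_{T+1}(0)=\sum_{j\le T}\kappa_0\eta_jy_j\prod_{i=j+1}^T(1-\kappa_0\eta_i).$$
For large $T$, the last $\lfloor1/(4\eta_T)\rfloor$ signs have coefficients in $[\kappa_0\eta_T/2,\,2\eta_T]$. Their contribution has variance of order $\eta_T$, is asymptotically normal, and is independent of the other terms. Hence $\mathbb P\{f_{T+1}(0)^2\le M\varepsilon_{T+1}\}\to0$ for every $M$, which implies (2.3). $\square$

*Proof of Theorem 3.* The upper bound is Theorem 2(1) with $\theta=1/3$.

For the lower bound, we first dispose of two degenerate cases. If $S_t$ is bounded, take $x=0$ and $y=\kappa_0^\beta$. The error $\kappa_0^\beta\prod_{j<t}(1-\kappa_0\eta_j)$ then has a positive limit. If $\eta_t\not\to0$, take $x=0$ and a uniform random sign $y$. The identity $|f_{t+1}(0)-f_t(0)|=\kappa_0\eta_t|y_t-f_t(0)|$ then rules out $f_t(0)\to0$ on every sample path.

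Assume now that $S_t\to\infty$ and $\eta_t\to0$, and let $\Gamma_T=S_TT^{-2/3}$. If $\liminf\Gamma_T<\infty$, Proposition 2(i) applies. Otherwise $\Gamma_T\to\infty$, and we set
$$J_T=\{t\le T:\ S_{t-1}\ge S_T/4,\ \ \eta_t\ge\Gamma_Tt^{-1/3}/6\}.$$
The step sizes violating the first condition sum to at most $S_T/4+1$. Those violating the second sum to at most $S_T/4$. Thus $\sum_{t\in J_T}\eta_t\ge S_T/2-1$. Since $\min J_T\to\infty$ and $\eta_t\to0$, we get $|J_T|/S_T\to\infty$.

Finally, if $\Gamma_T\ge1$ and $t\in J_T$, then
$$36\,\eta_t^2S_T^{1-2\beta}\ge t^{-2/3}T^{2/3-4\beta/3}\ge t^{-4\beta/3}.$$
So Proposition 2(ii) applies. $\square$

## 6 Gaussian kernels with Gaussian inputs

In this section constants may also depend on $\sigma$. Put $r=\tanh\tau$. After dividing the inputs by $\sqrt{2r}$, we may assume that
$$d\rho_X=\sqrt{r/\pi}\,e^{-rx^2}dx,\qquad K(x,x')=\exp\Big(-\frac{(x-x')^2}{2\sinh2\tau}\Big).$$
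Let $\chi_0,\chi_1,\dots$ be the Hermite functions, which form an orthonormal basis of $L^2(\mathbb R,dx)$. Mehler's formula states that, for $s>0$ and complex $x,x'$,
$$\sum_je^{-2sj}\chi_j(x)\chi_j(x')=\frac{1}{\sqrt{\pi(1-e^{-4s})}}\exp\Big(-\frac{(x-x')^2}{2\sinh2s}-\frac{x^2+x'^2}2\tanh s\Big).\tag{6.1}$$
Taking $s=\tau$ shows that $K(x,x')=\sum_j\lambda_j\phi_j(x)\phi_j(x')$, where
$$\phi_j(x)=(\pi/r)^{1/4}e^{rx^2/2}\chi_j(x),\qquad\lambda_j=(1-e^{-2\tau})e^{-2\tau j}.$$
The $\phi_j$ form an orthonormal basis of $\mathcal L^2_{\rho_X}$. Taking $s=2\tau$ and $x'=x$ gives
$$\|K_x\|_\rho^2=Ce^{(r-\tanh2\tau)x^2}=Ce^{(\tanh s_0-r)x^2}.\tag{6.2}$$

For $f=\sum_ja_j\phi_j\in\mathcal H_K$ and $k\ge0$, define
$$\|f\|_{(k)}^2=\sum_ja_j^2\max\{1,e^{2\tau(j-k)}\}\ \le\ \|f\|_\rho^2+e^{-2\tau k}\|f\|_K^2.\tag{6.3}$$
The Cauchy–Schwarz inequality and (6.1) give, for $0<s\le\tau$,
$$|f(x)|\le C_s\|f\|_{(k)}\,e^{sk+(r-\tanh s)x^2/2},\tag{6.4}$$
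with $C_s$ continuous in $s$.

The main lemma of this section says that one coefficient which is not too small forces near equality in (6.4). Its proof is in the Appendix.

**Lemma 3.** *Let $I\subset(0,\tau)$ be a compact interval of positive length. There is $C=C(I,\tau)$ with the following property. Let $k\ge1$ be an integer and $0<\zeta\le1/(2k)$. Let $f=\sum_ja_j\phi_j$ satisfy $\|f\|_{(k)}\le1$ and $|a_k|\ge\zeta$. Then there are $s\in I$ and a set of Lebesgue measure at least $\zeta^C$ on which*
$$|x-\sqrt{2k}\cosh s|\le C\sqrt{\ln(1/\zeta)},\qquad|f(x)|\ge\zeta^Ce^{sk+(r-\tanh s)x^2/2}.$$

Both directions of Theorem 4 are governed by the function
$$\Phi(s)=\frac{(1-\theta)s}\tau+\frac{\tanh s_0-\tanh s}r-2\theta,\qquad0\le s\le s_0.$$
By (2.4), its minimum is negative if $\theta>\theta_\sigma$ and positive if $\theta<\theta_\sigma$.

### 6.1 Convergence

*Proof of Theorem 4(1).* All $\lambda_j$ are positive and $S_t\to\infty$, so (3.1) gives $\|g_t-f_\rho\|_\rho\to0$. Lemma 2(b) gives $\mathbb E\|N_{t+1}\|_\rho^2\le CV_t\to0$. $\square$

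*Proof of Theorem 4(2).* Choose $s\in(0,s_0]$ with $\Phi(s)=-2\epsilon<0$. Fix $n\ge1$, on which constants may depend, and put
$$X_j=\{x:rx^2\le n+(1+\epsilon)\ln j\},\qquad\Omega_t=\{x_j\in X_j\text{ for all }j\le t\}.$$
Since $\rho_X(\mathbb R\setminus X_j)\le e^{-n}j^{-1-\epsilon}$, the probability of $\Omega_\infty=\bigcap_t\Omega_t$ tends to $1$ as $n\to\infty$. It suffices to prove that $\|N_t\|_\rho\to0$ almost surely on $\Omega_\infty$.

Apply (6.4) to $f_j$ with $e^{2\tau k}=1+S_j$. By (6.3) and Lemma 1(b), $\|f_j\|_{(k)}\le1+\|f_j\|_\rho$. Together with (6.2), this gives
$$\eta_j^2f_j(x)^2\|K_x\|_\rho^2\le Cj^{\Phi(s)+\epsilon}(1+\|f_j\|_\rho)^2\qquad(x\in X_j).\tag{6.5}$$

For $j\le t$ let $\xi_j=\mathbf 1_{\Omega_j}\eta_je_j\omega_{j+1}^tK_{x_j}$. When $j>\sqrt t$, we bound $\xi_j$ using (6.5) and $\eta_j|y_j|\le j^{-\theta}$. When $j\le\sqrt t$, Lemma 1(a) and (b) give $\|\xi_j\|_\rho\le Ct^{-(1-\theta)/4}$. Hence there is $\gamma\in(0,1)$ such that
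$$\|\xi_j\|_\rho\le Ct^{-2\gamma}\mathbf 1_{\Omega_{j-1}}(1+\|f_j\|_\rho)\quad(j\le t),\qquad V_t\le Ct^{-2\gamma}.$$
Let $p=2/\gamma$ and $U_t=\max_{j\le t}[\mathbf 1_{\Omega_{j-1}}(1+\|f_j\|_\rho)]_p$. This is finite and at least $1$. As in (3.7), the first sum in (3.5) is at most $V_tU_t^2$. Therefore
$$\Big[\big\|\textstyle\sum_{j\le t}(\xi_j-\mathbb E_j\xi_j)\big\|_\rho\Big]_p\le Ct^{-\gamma}U_t.$$

On $\Omega_t$, this sum differs from $N_{t+1}$ by $\sum_j\eta_j\mathbb E_j[\mathbf 1_{\{x_j\notin X_j\}}e_j\omega_{j+1}^tK_{x_j}]$. The norm of the difference is at most
$$\sum_{j\le t}\frac{\eta_j(1+\sqrt{S_j})}{j\sqrt{1+S_t-S_j}}\le V_t^{1/2}\Big(\sum_{j\ge1}\frac{(1+\sqrt{S_j})^2}{j^2}\Big)^{1/2}\le Ct^{-\gamma}.$$
Thus $[\mathbf 1_{\Omega_t}\|N_{t+1}\|_\rho]_p\le Ct^{-\gamma}U_t$.

It follows that $U_{t+1}\le\max\{U_t,\,2+Ct^{-\gamma}U_t\}$, so $U_t$ is bounded. Consequently $\mathbb E[\mathbf 1_{\Omega_t}\|N_{t+1}\|_\rho^p]\le Ct^{-2}$, which is summable. $\square$

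### 6.2 Divergence

*Proof of Theorem 4(3).* Put
$$\Pi(s)=\frac{(1-\theta)r\cosh^2s}\tau,\qquad\Psi(s)=\frac{(1-\theta)s}\tau+\Pi(s)\frac{\tanh s_0-\tanh s}r-2\theta.$$
The function $\Pi$ is increasing, $\Pi(0)<1$, and $\Phi'$ has the sign of $\Pi-1$. Hence $\Phi$ attains its minimum at some $s_*\in(0,s_0]$, and $\Pi<1$ on $[0,s_*)$. Moreover, either $s_*=s_0$ or $\Pi(s_*)=1$. In both cases $\Psi(s_*)=\Phi(s_*)>0$. We can thus choose a compact interval $I\subset(0,s_*)$ of positive length and $\gamma>0$ such that
$$\Pi\le1-2\gamma,\qquad\Psi\ge3\gamma\qquad\text{on }I.\tag{6.6}$$

Let $c_j=\langle f_\rho,\phi_j\rangle_\rho$. Suppose that $\limsup|c_j|^{1/j}<1$. Then the Cauchy–Schwarz inequality and (6.1) with $x'=\bar x$ would show that $\sum_jc_j\phi_j$ converges locally uniformly on $\mathbb C$. This is excluded by hypothesis. Therefore $|c_k|=e^{-o(k)}$ along a subsequence, to which we restrict $k$.

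Let $T=T(k)$ be the first index with $\lambda_kS_T\ge1$. For $T<t\le2T$ we have
$$e^{2\tau k}\asymp S_t\asymp t^{1-\theta},\qquad|\langle g_t,\phi_k\rangle_\rho|\ge(1-e^{-1})|c_k|.$$
Let $E_t=\{\|N_t\|_\rho\le|c_k|/4\}$. By Lemma 2(b), $\mathbb E\|N_t\|_\rho^2$ decays polynomially in $t$, while $|c_k|=t^{-o(1)}$. Hence $\mathbb P(E_t)\to1$ uniformly for $T<t\le2T$.

On $E_t$ we have $|\langle f_t,\phi_k\rangle_\rho|\ge|c_k|/4$. Also $\|f_t\|_{(k)}\le C_3$ there, by (6.3) and Lemma 1(b). Apply Lemma 3 to $f_t/C_3$ with
$$\zeta=\min\{|c_k|/(4C_3),\,1/(2k)\}=e^{-o(k)}.$$
We obtain $s\in I$ and a set $G$ of Lebesgue measure at least $t^{-o(1)}$ on which
$$rx^2=2rk\cosh^2s+o(k)=(\Pi(s)+o(1))\ln t.$$
By Lemma 3 and (6.2),
$$\rho_X(G)\ge t^{-\Pi(s)-o(1)},\qquad\eta_t^2f_t(x)^2\|K_x\|_\rho^2\ge t^{\Psi(s)-o(1)}\quad(x\in G).$$
The error terms are uniform over $t\in(T,2T]$ and over the sample paths in $E_t$.

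Now $\|f_{t+1}-f_t\|_\rho\ge\eta_t|f_t(x_t)|\,\|K_{x_t}\|_\rho-1$. By (6.6), for large $k$,
$$p_t:=\mathbb E_t\mathbf 1\{\|f_{t+1}-f_t\|_\rho\ge t^\gamma\}\ge t^{\gamma-1}\qquad\text{on }E_t.$$
By Markov's inequality, with probability tending to $1$, the event $E_t$ holds for at least half of the $t\in(T,2T]$. In that case $\sum_{T<t\le2T}p_t\ge T^\gamma/4$. Hence $\sum_tp_t=\infty$ almost surely.

Lévy's conditional Borel–Cantelli lemma shows that, almost surely, $\|f_{t+1}-f_t\|_\rho\ge t^\gamma$ for infinitely many $t$. So $\|f_t-f_\rho\|_\rho$ is almost surely unbounded. $\square$

## References

[1] V. Bargmann, On a Hilbert space of analytic functions and an associated integral transform, Part I, *Comm. Pure Appl. Math.* **14** (1961), 187–214.

[2] N. Cesa-Bianchi, P. Long, and M. K. Warmuth, Worst-case quadratic loss bounds for prediction using linear functions and gradient descent, *IEEE Trans. Neural Networks* **7** (1996), 604–619.

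[3] A. Dieuleveut and F. Bach, Nonparametric stochastic approximation with large step-sizes, *Ann. Statist.* **44** (2016), 1363–1399.

[4] Z.-C. Guo and L. Shi, Fast and strong convergence of online learning algorithms, arXiv:1710.03600, 2017.

[5] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, The heavy-tail phenomenon in SGD, *Proc. International Conference on Machine Learning*, 2021.

[6] Y. Lei, L. Shi, and Z.-C. Guo, Convergence of unregularized online learning algorithms, *J. Machine Learning Res.* **18** (2018), 1–33.

[7] J. Lin, A. Rudi, L. Rosasco, and V. Cevher, Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces, *Appl. Comput. Harmon. Anal.* **48** (2020), 868–890.

[8] W. Ou, A. Paudice, and X. Wang, Nearly tight almost sure convergence rates for the last iterate of SGD, arXiv:2611.24151, 2026.

[9] I. Pinelis, Optimum bounds for the distributions of martingales in Banach spaces, *Ann. Probab.* **22** (1994), 1679–1706.

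[10] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[11] C. E. Rasmussen and C. K. I. Williams, *Gaussian Processes for Machine Learning*, MIT Press, 2006.

[12] A. Sadiev et al., High-probability bounds for stochastic optimization and variational inequalities: the case of unbounded variance, *Proc. International Conference on Machine Learning*, 2023.

[13] M. Schliserman and T. Koren, Near-optimal last-iterate convergence of SGD in the smooth interpolation regime, arXiv:2610.25469, 2026.

[14] P. Tarrès and Y. Yao, Online learning as stochastic approximation of regularization paths: optimality and almost-sure convergence, *IEEE Trans. Inform. Theory* **60** (2014), 5716–5735.

[15] J.-Q. Yang and L. Shi, Learning operators by regularized stochastic gradient descent with operator-valued kernels, arXiv:2504.18184, 2025.

[16] Y. Ying and M. Pontil, Online gradient descent learning algorithms, *Found. Comput. Math.* **8** (2008), 561–596.

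[17] Y. Ying and D.-X. Zhou, Online pairwise learning algorithms with kernels, arXiv:1502.07229, 2015.

## Appendix: Proof of Lemma 3

Constants here depend only on $I$ and $\tau$. Consider the Laurent series
$$W(w)=\sum_{j\ge0}a_j\Big(\frac{k^j/j!}{k^k/k!}\Big)^{1/2}w^{j-k}.$$
The sequence $k^j/j!$ is largest at $j=k$, and $|a_j|\le\min\{1,e^{-\tau(j-k)}\}$. So $W$ is holomorphic in $1<|w|<e^\tau$. On compact subsets of this annulus it is bounded uniformly in $k$ and $f$. Its constant coefficient is $a_k$.

We first show that $W$ is not small everywhere on the segment $E=\{e^s:s\in I\}$. Fix an open annulus $\mathcal A\supset E$, centered at $0$, whose closure lies in $1<|w|<e^\tau$. Let $M\ge1$ be a uniform bound for $|W|$ on $\mathcal A$, and fix a circle centered at $0$ in $\mathcal A\setminus E$.

The two-constants theorem [10, Section 4.3] gives
$$|W(w)|\le M\big(\max_E|W|/M\big)^{\vartheta(w)},$$
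where $\vartheta(w)$ is the harmonic measure of $E$ in the domain $\mathcal A\setminus E$. The function $\vartheta$ is positive and continuous, so it is bounded below on the circle. Since $a_k$ is the mean of $W$ over the circle and $\zeta\le1/2$, there is $s\in I$ with
$$|W(e^s)|\ge\zeta^{C}.\tag{A.1}$$

Next we express $W(e^s)$ as a local average of
$$G_s(x)=f(x)\,e^{-sk-(r-\tanh s)x^2/2}.$$
By (6.4), $|G_s|\le C$. For real $z$, the generating function
$$\sum_j\chi_j(x)\frac{z^j}{\sqrt{j!}}=\pi^{-1/4}e^{-x^2/2+\sqrt2xz-z^2/2}$$
converges in $L^2(dx)$. Take its inner product with
$$\sum_ja_j\chi_j(x)=(r/\pi)^{1/4}G_s(x)\,e^{sk-x^2(\tanh s)/2},$$
and set $z=\sqrt k\,e^s$. Completing the square, with $x_*=\sqrt{2k}\cosh s$, gives
$$W(e^s)=\frac{r^{1/4}}{\sqrt\pi}\Big(\frac{k!\,e^k}{k^k}\Big)^{1/2}\int_{\mathbb R}G_s(x)\,e^{-(1+\tanh s)(x-x_*)^2/2}dx.$$
By Stirling's formula, the factor before the integral is at most $Ck^{1/4}$. Since $k\le1/\zeta$, it follows from (A.1) that, for some constant $C_4$,
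$$\int_{\mathbb R}|G_s(x)|\,e^{-(x-x_*)^2/2}dx\ge\zeta_1:=\zeta^{C_4}.$$

If $C_5$ is large enough, the points with $|x-x_*|>C_5\sqrt{\ln(1/\zeta)}$ contribute at most $\zeta_1/4$ to this integral. The points with $|G_s(x)|<\zeta_1/11$ contribute at most $\sqrt{2\pi}\,\zeta_1/11<\zeta_1/4$. The remaining points therefore contribute at least $\zeta_1/2$. As $|G_s|\le C$, they form a set of measure at least $\zeta_1/(2C)$. This set has the required properties, after the constant in the statement is enlarged. $\square$
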